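\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{The direct kernel estimator of hazard ratio and the complete expansion of its mean squared error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The direct kernel estimator of the hazard function smooths the data on the scale of the total time on test. Moriyama and Maesono \cite{MM16} have given its mean squared error ($MSE$) with a remainder $O(h^6+n^{-1}h^{-1/2})$. In this paper we expand the bias and the variance to every order. The error bound is non-asymptotic, needs no smoothness of the kernel and allows right censoring. For regular tails it is uniform up to the point where a multiple of $\log n$ individuals remain at risk. It follows that the true order of the remainder is $h^6+h/n+1/(n^2h)$, and we obtain the three constants. We also give a necessary and sufficient condition for asymptotic normality, and the asymptotic variance of the Terrell--Scott modification, which was left open in \cite{MM16}.
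\end{abstract}

\section{Introduction}

Since Rosenblatt \cite{Ros}, kernel smoothing has been applied to many functions which are ratios of two unknown quantities. For the hazard function, the basic results are due to Watson and Leadbetter \cite{WL} and, under censoring, to Tanner and Wong \cite{TW} and Ramlau-Hansen \cite{RH}. For a ratio $f/g$ of two densities, \'Cwik and Mielniczuk \cite{CM} have avoided the division by transforming the data. Their `direct' estimator is
$$\frac1h\int K\left(\frac{G_n(x_0)-G_n(y)}{h}\right)dF_n(y),$$
where $F_n$ and $G_n$ are the two empirical distribution functions, $K$ is a kernel and $h$ is a bandwidth. It has been studied further by Chen, Hsu and Liaw \cite{CHL} and Motoyama and Maesono \cite{MoM}; see Okuno \cite{Ok} for later work.

Moriyama and Maesono \cite{MM16,MM20} have carried this construction over to the hazard function. (We quote their statements from the preprint \cite{MM16}.) For uncensored data and a fixed point, their main theorem gives the terms of order $h^4$ and $1/(nh)$ of the $MSE$, with a remainder $O(h^6+n^{-1}h^{-1/2})$. At the optimal bandwidth this is a relative error $O(n^{-1/10})$. Their proof expands the kernel around the non-random transformation, and so it uses derivatives of $K$. We know of no earlier expansion of the variance of this estimator beyond its leading term.

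Here the kernel is never differentiated. We read the sample outward from the point of estimation, forward in time on the right and backward in time on the left. The random weights are then predictable on both sides, and the bias and the variance are expressed by two Markov semigroups. The ingredients are classical: the total time on test, which turns an exponential sample into a Poisson process (Epstein and Sobel \cite{ES}), the martingale approach of \cite{RH}, piecewise deterministic processes (Davis \cite{Dav}) and Poisson representations of density dependent chains (Kurtz \cite{Kur}).

In Section 2 we state the expansion to every order and derive the exact second-order $MSE$. The relative error at the optimal bandwidth is $O(n^{-2/5})$, and this cannot be improved. In Section 3 we compare the direct and naive estimators and discuss the tail. In Section 4 we obtain the $MSE$ of the bias-reduced estimator. All theorems are proved in the Appendices.

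\section{Hazard ratio estimators and higher-order properties}

\subsection{Hazard ratio estimators}

Let $X_1,\dots,X_n$ be $i.i.d.$ lifetimes with distribution function $F$, density $f$ and hazard function $H=f/(1-F)$. Let $X_1^c,\dots,X_n^c$ be $i.i.d.$ censoring times, possibly infinite and independent of the lifetimes. We observe $T_i=\min(X_i,X_i^c)$ and $\delta_i=I(X_i\le X_i^c)$. Put
$$m(x)=P(T_1>x),\qquad m_n(x)=\frac1n\sum_{i=1}^nI(T_i>x).$$
We study
\begin{equation}\label{est}
\widehat H(x_0)=\frac1{nh}\sum_{i=1}^n\delta_i\,K\left(\frac1h\int_{x_0}^{T_i}m_n(x)\,dx\right).
\end{equation}
Without censoring we have $m_n=1-F_n$, and (\ref{est}) is the estimator of \cite{MM16}.

Throughout, $m(x_0)>0$ and $H(x_0)>0$. The censoring time has a hazard function $H^c$ near $x_0$, and $\Lambda=H+H^c=-m'/m$. The kernel is a real Borel function which vanishes outside $[-d,d]$ and has integral one. We write
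$$A_{i,j}=\int K^i(u)u^jdu,\qquad W(u)=\int_{-\infty}^uK(t)dt,\qquad D=\frac1{m(x)}\frac d{dx},$$
and
$$\kappa=2\int_0^d\{1-W(u)\}\{2W(u)-1\}du.$$
On $[-1,1]$, the uniform kernel has $\kappa=1/6$ and the Epanechnikov kernel has $\kappa=39/280$. The parameters of the expansion are
$$N=n\,m(x_0),\qquad \eps=\frac{hH(x_0)}{m(x_0)}.$$
Here $N$ is the expected number at risk, and $N\eps=nhH(x_0)$ measures the number of deaths in the window.

\subsection{Higher-order properties}

Let $r\ge1$ be an integer and $B\ge1$. We use the following conditions.
\begin{itemize}
\item[(i)] The functions
$$\alpha(y)=\frac{H(x_0+y/H(x_0))}{H(x_0)},\qquad\lambda(y)=\frac{\Lambda(x_0+y/H(x_0))}{H(x_0)}$$
are $r$ times continuously differentiable on $[-1/B,1/B]$, and their derivatives of orders $0,\dots,r$ are bounded there by $B$.
\item[(ii)] Either $\sup|K|\le B$, or $A_{2,0}+K^2(0)+h\sup f\le B$.
\end{itemize}
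Let $\omega(s)$ be the sum of $s$ and the moduli of continuity at $s$ of $\alpha^{(r)}$ and $\lambda^{(r)}$ on $[-1/B,1/B]$. Our main result is the following.

\begin{theorem}
There is a constant $C_0$, depending only on $r$, $B$ and $d$, with the following property. Let us assume {\rm(i)}, {\rm(ii)} and
\begin{equation}\label{range}
\eps\le1/C_0,\qquad N\ge C_0\log n,\qquad N\eps\ge1/B.
\end{equation}
Then
\begin{align}
\left|\frac{E[\widehat H(x_0)]}{H(x_0)}-\sum_{j+k\le r}b_{jk}\frac{\eps^j}{N^k}\right|&\le C_0\,\eps^r\omega(\eps),\label{bias}\\
\left|\frac{nh\,V[\widehat H(x_0)]}{H(x_0)}-\sum_{j+k\le r}v_{jk}\frac{\eps^j}{N^k}\right|&\le C_0\,\eps^r\omega(\eps).\label{var}
\end{align}
The coefficients are bounded by $C_0$. They depend only on $K$, $m(x_0)$ and the values and derivatives of $H$ and $\Lambda$ at $x_0$. We have
$$b_{j0}=\frac{A_{1,j}}{j!}\left[\frac{m^jD^jH}{H^{j+1}}\right](x_0),\qquad v_{00}=A_{2,0}.$$
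If $K$ is symmetric, then $b_{01}=1/2$, $v_{01}=A_{2,0}/2$, $v_{10}=0$ and, for $r\ge2$,
$$v_{20}=\left[\frac{A_{2,2}}2\,\frac{m^2D^2H}{H^3}+\kappa\frac{H'}{H^2}\right](x_0).$$
\end{theorem}

The proof gives a finite procedure for computing every coefficient. The identity $v_{10}=0$ says that the variance has no term of order $1/n$. It comes from an exact cancellation between the fluctuation of the number at risk and the negative correlation of the observations to the left of $x_0$.

For a fixed distribution and a fixed point we obtain the following $MSE$. We put $a_j=A_{1,j}D^jH(x_0)/j!$.

\begin{theorem}
Let us assume that $H$ and $\Lambda$ are 4 times continuously differentiable near $x_0$, that $K$ is symmetric with $A_{2,0}<\infty$, and that $K$ or $f$ is bounded. If $h\to0$ and $nh\to\infty$, then
\begin{align}
E\{\widehat H(x_0)-H(x_0)\}^2&=a_2^2h^4+\frac{A_{2,0}H(x_0)}{nh}\nonumber\\
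&\quad+2a_2a_4h^6+\frac hn\left[\frac{A_{2,2}}2D^2H+\kappa\frac{HH'}{m^2}\right](x_0)\label{mse}\\
&\quad+\frac{A_{2,0}}{2n^2h}\left[\frac Hm\right](x_0)+o\left(h^6+\frac hn+\frac1{n^2h}\right).\nonumber
\end{align}
If $H$ and $\Lambda$ are only twice continuously differentiable, the first line holds with an error $o(h^4+1/(nh))$.
\end{theorem}

Without censoring,
$$D^2H=\frac{H''+HH'}{m^2}=\frac{m^2f''+4mff'+3f^3}{m^5},$$
so the first line of (\ref{mse}) is the asymptotic $MSE$ ($AMSE$) of \cite[Theorem 1]{MM16}. For $h=cn^{-1/5}$, the remainder $O(n^{-9/10})$ given there becomes an explicit multiple of $n^{-6/5}$ plus smaller terms. The new order is sharp. For the uniform distribution on $(0,1)$ we have $H=1/m$, $D^2H=3/m^5$ and $D^4H=105/m^9$, and so all three new coefficients are positive when $K\ge0$. We also note that our $a_4$ agrees with \cite[Theorem 3]{MM16} after the coefficient $73$ there is corrected to $70$.

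\medskip\noindent\textbf{Remark 1.} The boundedness of $K$ or $f$ is not stated in \cite{MM16}, but it cannot simply be dropped. Take uncensored data and any bandwidths with $u_n=1/(nh_n)\to0$. Let $f$ be smooth and positive near $x_0$, with $f(x)\ge c|x-x_0-1|^{-1/2}$ near $x_0+1$. Let $K$ be proportional to $\sum_n2^{-n}\bigl||u|-u_n\bigr|^{-1/4}$ on $[-1,1]$, and zero where the series diverges. Then $K$ is symmetric and $A_{2,0}<\infty$. When $X_1$ is the only observation above $x_0$, its weight is $K(u_n(X_1-x_0))$. The square of this weight is not integrable against $f$, so the $MSE$ is infinite for all large $n$.

\medskip
Asymptotic normality is shown in \cite[Theorem 2]{MM16} for $h=cn^{-s}$ with $1/5\le s<1/2$. The next theorem gives the exact condition.

\begin{theorem}
Let $K$ and $B$ be fixed, while the distribution and $x_0$ may depend on $n$. Let us assume {\rm(i)} with $r=1$, {\rm(ii)}, $\eps\to0$, $N/\log n\to\infty$ and $N\eps\ge1/B$. Then
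$$\sqrt{\frac{nh}{A_{2,0}H(x_0)}}\,\{\widehat H(x_0)-E[\widehat H(x_0)]\}$$
converges in law to the standard normal distribution if and only if $nhH(x_0)\to\infty$.
\end{theorem}

\section{Comparison of kernel hazard estimators}

In this section there is no censoring, and $K$ is bounded and symmetric with $A_{1,2}\ne0$. The naive estimator $\widetilde H$ is the ratio of the kernel estimators of $f$ and $1-F$. We give it the bandwidth $b$ and rewrite its $AMSE$, formula (2) of \cite{MM16}, in terms of $H$. We give the direct estimator the bandwidth $h=m(x_0)b$. With all functions evaluated at $x_0$,
\begin{align*}
AMSE[\widetilde H]&=\frac{b^4}4A_{1,2}^2(H''-2HH')^2+\frac{A_{2,0}H}{nbm},\\
AMSE[\widehat H]&=\frac{b^4}4A_{1,2}^2(H''+HH')^2+\frac{A_{2,0}H}{nbm}.
\end{align*}
Thus the leading variances agree when the windows have the same width, and the comparison is decided by the bias. If neither bias constant vanishes, the ratio of the least $AMSE$ values is $|(H''+HH')/(H''-2HH')|^{2/5}$, and the direct estimator is better exactly when
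$$H'(2H''-HH')<0.$$
This holds for decreasing convex and for increasing concave hazards, wherever $H'\ne0$. For the Weibull distribution with shape $s\ne1$ it reads $-\log\{1-F(x_0)\}>2(s-2)/s$. For $s=10$ the change occurs at the quantile $0.798$, in agreement with Table 3 of \cite{MM16}.

Next we consider the tail of the gamma, Weibull and beta distributions. Let $x^*$ be the right endpoint and $x_1$ an interior point of the support. Then
$$|H^{(k)}|\le C_kH^{k+1}\quad\text{on }[x_1,x^*)\qquad(k\ge1).$$
For the Weibull this follows from $H=cx^{s-1}$. For the gamma with unit scale, $1/H(x)=\int_0^\infty(1+t/x)^{s-1}e^{-t}dt$ is bounded above and below and has bounded derivatives. For the beta, $(1-x)H(x)$ is smooth and positive on $[x_1,1]$.

In particular $1/H$ is Lipschitz. Given $x_2>x_1$, we can therefore choose $B$ so that, for all $x_0\in[x_2,x^*)$, the interval $|x-x_0|\le1/\{BH(x_0)\}$ lies in $[x_1,x^*)$ and $H\le2H(x_0)$ on it. So (i) holds with a single $B$, and Theorem 1 with $r=4$ gives
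$$E\left\{\frac{\widehat H(x_0)}{H(x_0)}-1\right\}^2=b_{20}^2\eps^4+\frac{A_{2,0}}{N\eps}+O\left(\eps^6+\frac\eps N+\frac1{N^2\eps}\right),$$
uniformly over all $x_0\ge x_2$ and $h$ which satisfy (\ref{range}).

\medskip\noindent\textbf{Remark 2.} The order $\log n$ in Theorem 1 cannot be lowered. Let $K$ be uniform on $[-1,1]$, $x_0=0$ and $m(x)=pe^{-x}$ for $x\ge-1$. Spread the remaining mass uniformly on $[-2-h,-2]$. Conditions (i) and (ii) hold with $B=2$. For small $p$, with probability $(1-ep)^n\ge e^{-3N}$ all observations fall in the short interval, and then $\widehat H(0)=n/(2N\eps)$. For $N=\frac12\log n$ and $\eps=N^{-1/5}$, the $MSE$ therefore tends to infinity, although $\eps\to0$ and $N\eps\to\infty$.

\section{Bias reduction and its asymptotic variance}

Following Terrell and Scott \cite{TS}, Moriyama and Maesono \cite{MM16} have introduced the non-negative estimator
$$\widehat H^I(x_0)=\{\widehat H_h(x_0)\}^{4/3}\{\widehat H_{2h}(x_0)\}^{-1/3},$$
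where the subscript is the bandwidth. We put $\widehat H^I=0$ when $\widehat H_{2h}=0$. They have given its asymptotic bias and left the explicit variance open. The answer involves the kernel
$$K_*(u)=\frac43K(u)-\frac16K\left(\frac u2\right),$$
which is known from density estimation (Jones and Foster \cite{JF}).

\begin{theorem}
Let us assume the conditions of {\rm(\ref{mse})}, and that $K$ is non-negative and non-increasing on $[0,\infty)$. Then $nh\,V[\widehat H^I(x_0)]\to H(x_0)\int K_*^2$ and
$$E\{\widehat H^I(x_0)-H(x_0)\}^2=\left\{\frac{2a_2^2}{H(x_0)}-4a_4\right\}^2h^8+\frac{H(x_0)}{nh}\int K_*^2+o\left(h^8+\frac1{nh}\right).$$
\end{theorem}

For the Epanechnikov kernel $\int K_*^2=47/60$, while $A_{2,0}=3/5$. At a given bandwidth, the bias reduction therefore multiplies the asymptotic variance by $47/36$.

\section{Appendices: Proofs of Theorems}

\noindent\textbf{Proof of Theorem 1}\medskip

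The positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $r$, $B$ and $d$. The constant $C_0$ is chosen last. We use the notations
$$\nu=\frac1N,\qquad p=m(x_0),\qquad\rho=\frac1{8B},\qquad K_\pm(u)=K(\pm u),$$
$$\sigma(y)=\frac{m(x_0+y/H(x_0))}p,\qquad Z(y)=\frac{m_n(x_0+y/H(x_0))}p,\qquad Z_0=Z(0).$$
Then $\sigma'=-\lambda\sigma$, $\sigma(0)=\alpha(0)=1$, and $NZ_0$ is binomial $(n,p)$. By (\ref{range}) we have $\nu\le B\eps$, so both $\eps$ and $\nu$ may be assumed small. In both cases of (ii), $A_{2,0}\le C$. With $Y_i=H(x_0)(T_i-x_0)$,
\begin{equation}\label{scaled}
\frac{\widehat H(x_0)}{H(x_0)}=\frac\nu\eps\sum_{i=1}^n\delta_iK\left(\frac1\eps\int_0^{Y_i}Z(y)dy\right).
\end{equation}

\medskip\noindent\emph{Step 1. Two Markov processes.}
By (i), $\lambda\ge\alpha\ge1/2$ on $[-4\rho,4\rho]$. Since $p\sigma(-4\rho)\le1$, we have $p\le e^{-2\rho}$. On the square $|y|\le2\rho$, $|z-1|\le2\rho$ we also have
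$$p\sigma(y)\le e^{-\rho},\qquad pz\le(1+2\rho)e^{-2\rho}<1.$$
On this square we define the positive functions
$$R_+=1,\qquad R_-(y,z)=\frac{\sigma(y)(1-pz)}{z\{1-p\sigma(y)\}}.$$
Let $S=\{|y|<\rho,\ |z-1|<\rho\}$. Fix a smooth function $0\le\chi\le1$ which equals one on $S$ and has its support in the interior of the larger square. Put
$$g=\chi/z,\qquad\beta_\pm=\chi\,\alpha R_\pm,\qquad\gamma_\pm=\chi\,\lambda R_\pm,$$
extended by zero to $\mathbf R^2$. These functions are bounded and Lipschitz with constants $C$, and $0\le\beta_\pm\le\gamma_\pm\le\bar\gamma$ for a constant $\bar\gamma\ge1$.

Let $\Pi_+$ and $\Pi_-$ be Poisson random measures on $(0,\infty)\times(0,\bar\gamma]$ with intensity $N\,dt\,dw$, independent of each other and of $Z_0$. For each sign, let $\xi_t^\pm=(y_t,z_t)$ be the unique solution of
\begin{equation}\label{sde}
y_t=\pm\int_0^tg(\xi_s^\pm)ds,\qquad z_t=Z_0\mp\nu\int_{s\le t}I\{w\le\gamma_\pm(\xi^\pm_{s-})\}\Pi_\pm(ds,dw).
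\end{equation}
We call a jump a death if $w\le\beta_\pm(\xi^\pm_{s-})$, and put
$$U=U_++U_-,\qquad U_\pm=\frac\nu\eps\int_{t\le d\eps}K_\pm(t/\eps)\,I\{w\le\beta_\pm(\xi^\pm_{t-})\}\Pi_\pm(dt,dw).$$

\begin{lemma}
The variables $\widehat H(x_0)$ and $U$ can be defined on one probability space so that $E\{\widehat H(x_0)/H(x_0)-U\}^2\le Ce^{-cN}$.
\end{lemma}

\noindent\emph{Proof.}
Given the set of indices with $Y_i>0$, the observations are independent, with the laws conditioned on $Y_i>0$ or on $Y_i\le0$. So the two sides of the sample are independent given $Z_0$.

When we scan the $y$-axis from $0$ to the right, each of the $NZ(y)$ observations not yet met appears at rate $\lambda(y)$. When we scan to the left, each of the $n\{1-pZ(y)\}$ observations not yet met appears at rate $p\sigma\lambda/(1-p\sigma)$. For uncensored observations $\lambda$ is replaced by $\alpha$. Now we use the clock $t=|\int_0^yZ|$. As $Z$ is constant between observations, the change of clock divides the rates by $Z$. Thus $y$ moves with velocity $\pm1/Z$, the value $Z$ jumps by $\mp\nu$ at rate $N\lambda R_\pm$, and deaths occur at rate $N\alpha R_\pm$.

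Hence the two scanning processes, with their marks, have the same joint law as (\ref{sde}) until they leave $S$. In either model, let $G$ be the event that both processes stay in $S$ for $0\le t\le d\eps$. By (\ref{scaled}), the laws of $\widehat H(x_0)/H(x_0)$ and $U$ restricted to $G$ coincide. We can therefore couple the models so that the events $G$ are the same and the two variables agree on $G$. It remains to bound their second moments on $G^c$.

Let $\rho'=\rho/(4B)$, so that $|\sigma(\pm\rho')-1|\le\rho/2$. Put $Z^{(i)}(y)=\nu\sum_{j\ne i}I(Y_j>y)$ and
$$\Omega_i=\Bigl\{\max_\pm|Z^{(i)}(\pm\rho')-1|>3\rho/4\Bigr\}.$$
For $\nu<\rho/8$, Bernstein's inequality gives $P(\Omega_i)\le Ce^{-cN}$. Outside $\Omega_i$ we have $|Z-1|<\rho$ on $[-\rho',\rho']$, which implies $G$ when $d\eps<\rho'/2$. So $G^c\subset\Omega_i$ for every $i$.

Given the other observations, the argument of $K$ in the $i$-th term of (\ref{est}) is $\theta_i(T_i)$, where
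$$\theta_i(x)=\frac1{nh}\left\{\int_{x_0}^x\sum_{j\ne i}I(T_j>s)ds+\max(x-x_0,0)\right\}.$$
This function is non-decreasing and piecewise linear, and its slope is at least $1/(nh)$ wherever its value is not zero. The conditional mean of $\delta_iK^2(\theta_i(T_i))$ is therefore at most $K^2(0)+nhA_{2,0}\sup f$. It is also at most $\sup K^2$, so it is at most $Cn$ by (ii). Since $\Omega_i$ depends only on the other observations, the Cauchy--Schwarz inequality gives
$$E\left[\frac{\widehat H^2(x_0)}{H^2(x_0)}I(G^c)\right]\le B^2n\sum_{i=1}^nE[\delta_iK^2(\theta_i(T_i))I(\Omega_i)]\le Cn^3e^{-cN}.$$

For $U$, let $J$ be the total number of points of $\Pi_+$ and $\Pi_-$ with $t\le d\eps$. It is Poisson with mean $2\bar\gamma dN\eps\le N\rho/8$. For small $\eps$, the event $\{|Z_0-1|<\rho/2,\ J<N\rho/2\}$ implies $G$, and its complement has probability at most $Ce^{-cN}$. Given $Z_0$ and $J$, the signed times of the points are uniform on $[-d\eps,d\eps]$, so $E[U^2\mid Z_0,J]\le CJ^2$. Hence $E[U^2I(G^c)]\le CN^2e^{-cN}$. The condition $N\ge C_0\log n$ absorbs the polynomial factors. \hfill$\Box$

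\medskip\noindent\emph{Step 2. The semigroups.}
We drop the sign when it is fixed. Let $P_t$ be the transition semigroup of (\ref{sde}), and put
$$\nabla_\pm\phi(y,z)=\frac{\phi(y,z\mp\nu)-\phi(y,z)}\nu=\mp\int_0^1\partial_z\phi(y,z\mp s\nu)ds,$$
$$\cL_\pm\phi=\pm g\,\partial_y\phi+\gamma_\pm\nabla_\pm\phi.$$
The integral defines both operators for $\nu=0$ as well.

For a function of $(y,z,\nu)\in\mathbf R^2\times[0,1]$, we write $\phi\in\cC^k$ if the following holds. All derivatives $\partial_y^i\partial_z^j\partial_\nu^l\phi$ with $i\le k$ are continuous and bounded, and those with $i=k$ have a modulus of continuity in $y$ bounded by a multiple of $\omega$. The bounds may depend only on $r,B,d,j,l$. Then $g,\beta,\gamma\in\cC^r$. Each class is closed under products and under $\nabla$. For $1\le k\le r$ we have $\cC^k\subset\cC^{k-1}$ and $\cL\,\cC^k\subset\cC^{k-1}$. As $\omega$ is non-decreasing and subadditive, $\omega(Cs)\le(C+1)\omega(s)$.

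\begin{lemma}
Let $\phi\in\cC^k$, $0\le k\le r$ and $0\le t\le1$. Uniformly on $\mathbf R^2$,
\begin{align}
P_t\phi&=\sum_{j\le k}\frac{t^j}{j!}\cL^j\phi+O(t^k\omega(t)),\label{tay}\\
\nabla P_t\phi&=\sum_{j<k}\frac{t^j}{j!}\nabla\cL^j\phi+O(t^k)\qquad(k\ge1).\label{grad}
\end{align}
\end{lemma}

\noindent\emph{Proof.}
For $\phi\in\cC^1$ we have Dynkin's formula $P_t\phi=\phi+\int_0^tP_s\cL\phi\,ds$. By induction, it suffices to prove (\ref{tay}) for $k=0$ and (\ref{grad}) for $k=1$. The first follows from $|y_t-y_0|\le Ct$ and $E|z_t-z_0|\le\bar\gamma t$.

For the second, we drive two solutions with non-random initial values $\xi_0$ and $\xi_0'=\xi_0+\eta$ by the same $\Pi$, and put $\Delta_t=E|\xi_t'-\xi_t-\eta|$. Exactly one of them jumps at rate $N|\gamma(\xi_s')-\gamma(\xi_s)|$, and the jump has size $\nu=1/N$. Since $g$ and $\gamma$ are Lipschitz,
$$\Delta_t\le C\int_0^t(\Delta_s+|\eta|)ds.$$
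Gronwall's inequality gives $\Delta_t\le Ct|\eta|$. Taking $\eta=(0,\mp\nu)$, we get
$$|\nabla P_t\phi-P_t\nabla\phi|(\xi_0)=N\,|E[\phi(\xi_t')-\phi(\xi_t+\eta)]|\le Ct.$$
Finally $P_t\nabla\phi=\nabla\phi+O(t)$ by Dynkin's formula. \hfill$\Box$

\medskip
The same estimates show that $P_t\beta(\xi)$ is Lipschitz in $(t,\xi)$ for $t\le1$.

\medskip\noindent\emph{Step 3. Exact formulas for $U$.}
By compensation, $E[U\mid Z_0]=\mu(Z_0)$, where
\begin{equation}\label{mu}
\mu(z)=\sum_\pm\int_0^dK_\pm(u)P_{\eps u}\beta_\pm(0,z)du.
\end{equation}
Fix a sign and put
$$\Psi_u=\int_u^dK_\pm(v)P_{\eps(v-u)}\beta\,dv,\qquad\psi_u=\nabla\Psi_u.$$
Consider the martingale given by the conditional mean of $U_\pm$, given $Z_0$ and $\Pi_\pm$ up to time $t\le d\eps$. By the Markov property, it is the part of $U_\pm$ accumulated by time $t$, plus $\Psi_{t/\eps}(\xi_t)$. As $\Psi$ is jointly continuous, it jumps only at the points $(t,w)$ of $\Pi_\pm$, and the jump is
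$$\Gamma_\pm(t,w)=\frac\nu\eps K_\pm(t/\eps)I\{w\le\beta(\xi_{t-})\}+\nu\,\psi_{t/\eps}(\xi_{t-})I\{w\le\gamma(\xi_{t-})\}.$$
A martingale in the filtration generated by a marked point process and an initial variable equals its initial value plus the compensated sum of its jumps (Jacod and Shiryaev \cite[Theorem III.4.37]{JS}). Writing $\widetilde\Pi_\pm$ for the compensated measures, we obtain the orthogonal decomposition
\begin{equation}\label{doob}
U=\mu(Z_0)+\sum_\pm\int_{t\le d\eps}\Gamma_\pm\,d\widetilde\Pi_\pm.
\end{equation}
The isometry for these integrals and $\beta\le\gamma$ give
\begin{align}
N\eps V[U]&=\sum_\pm E\int_0^dP_{\eps u}\bigl[K_\pm^2(u)\beta+2\eps K_\pm(u)\beta\psi_u+\eps^2\gamma\psi_u^2\bigr](0,Z_0)\,du\nonumber\\
&\quad+N\eps V[\mu(Z_0)].\label{exact}
\end{align}

\medskip\noindent\emph{Step 4. The expansion.}
The $j$-th cumulant of $Z_0$ is $\nu^{j-1}$ times a polynomial in $p$. So $E(Z_0-1)^j$ is a polynomial in $\nu$ and $p$ which is divisible by $\nu^{\lceil j/2\rceil}$. Let $\phi(z,\nu)$ have bounded derivatives of all orders. Taylor's formula of order $2r+1$ at $(1,0)$ gives
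\begin{equation}\label{bin}
E\phi(Z_0,\nu)=\sum_{k\le r}c_k\nu^k+O(\nu^{r+1}),
\end{equation}
where $c_0=\phi(1,0)$ and $c_1=[\partial_\nu\phi+\frac{1-p}2\partial_z^2\phi](1,0)$. We apply this to two such functions and to their product. It follows that $N\,{\rm Cov}[\phi_1(Z_0,\nu),\phi_2(Z_0,\nu)]$ is a polynomial in $\nu$ up to $O(\nu^r)$, with constant term $(1-p)[\partial_z\phi_1\,\partial_z\phi_2](1,0)$.

For the mean, (\ref{mu}) and (\ref{tay}) give $\mu=\sum_{j\le r}\eps^j\mu_j+O(\eps^r\omega(\eps))$, where
$$\mu_j(z,\nu)=\sum_\pm\cL_\pm^j\beta_\pm(0,z)\int_0^d\frac{u^j}{j!}K_\pm(u)du.$$
We apply (\ref{bin}) to each $\mu_j$. Since $\nu\le B\eps$ and $\eps\le\omega(\eps)$, the terms $\eps^j\nu^k$ with $j+k>r$ belong to the remainder. This is the expansion (\ref{bias}) for $E[U]$.

For the variance, (\ref{grad}) gives
$$\psi_u=\sum_{j<r}\eps^jQ_j(u)\nabla\cL^j\beta+O(\eps^r),\qquad Q_j(u)=\int_u^d\frac{(v-u)^j}{j!}K_\pm(v)dv,$$
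and $\nabla\cL^j\beta\in\cC^{r-j}$. Up to $O(\eps^{r+1}\{1+|K_\pm(u)|\})$, the bracket in (\ref{exact}) is thus a finite sum of terms $\eps^i\ell(u)\phi$ with $i\le r$, $\int_0^d|\ell|\le C$ and $\phi\in\cC^{r-i}$. To each term we apply (\ref{tay}) with $k=r-i$, and then (\ref{bin}). The result is a polynomial in $\eps$ and $\nu$, with an error $O(\eps^r\omega(\eps))$.

For the last term of (\ref{exact}), put $\mu^*=\sum_{j<r}\eps^j\mu_j$. By (\ref{grad}), $\mu-\mu^*$ has Lipschitz constant $O(\eps^r)$ on the lattice $\nu\mathbf Z$, where $Z_0$ takes its values. The function $\mu^*$ has Lipschitz constant $O(1)$. As $V[Z_0]\le\nu$,
$$N\eps V[\mu(Z_0)]=N\eps V[\mu^*(Z_0,\nu)]+O(\eps^{r+1}),$$
and the covariance expansion applies to the right-hand side. This is the expansion (\ref{var}) for $N\eps V[U]$.

All coefficients are bounded. They involve only derivatives at $(y,z,\nu)=(0,1,0)$, near which $\chi=1$, so they depend only on the stated quantities. Finally $V[U]\le C$. By Lemma 1, replacing $U$ by $\widehat H(x_0)/H(x_0)$ changes $E[U]$ and $N\eps V[U]$ by at most $CNe^{-cN}\le C\nu^{r+1}\le C\eps^{r+1}$. This proves (\ref{bias}) and (\ref{var}).

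\medskip\noindent\emph{Step 5. The coefficients.}
For $\nu=0$ we have, on $S$,
$$\nabla_\pm=\mp\partial_z,\qquad\cL_\pm=\pm(z^{-1}\partial_y-\gamma_\pm\partial_z).$$
On the curve $z=\sigma(y)$ we have $R_\pm=1$, and $\cL_\pm$ is $\pm\sigma^{-1}$ times the derivative along the curve. Hence
$$\cL_\pm^j\beta_\pm(0,1)=(\pm1)^j\left[\frac{m^jD^jH}{H^{j+1}}\right](x_0).$$
This gives $b_{j0}$. It also shows that the term $K_\pm^2\beta$ of (\ref{exact}) contributes $A_{2,j}[m^jD^jH/H^{j+1}](x_0)/j!$ to $v_{j0}$. The other terms of (\ref{exact}) contain a factor $\eps$, so $v_{00}=A_{2,0}$.

Now let $K$ be symmetric, and put
$$q=\frac1{1-p},\qquad\alpha_1=\alpha'(0),\qquad\lambda_0=\lambda(0),\qquad\zeta=q(\alpha_1+\lambda_0).$$
Near $z=1$ we have $\beta_+(0,z)=1$ and $\beta_-(0,z)=q(1/z-p)$. For these functions $c_1$ in (\ref{bin}) equals $0$ and $1$, respectively. Hence $b_{01}=1/2$ and $v_{01}=A_{2,0}/2$.

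It remains to find the contribution of the other terms of (\ref{exact}) to $v_{10}$ and, when $r\ge2$, to $v_{20}$. We work at $(y,z,\nu)=(0,1,0)$, where $\beta=1$. For the sign $+$, $\nabla\beta$ vanishes on $S$ and $\nabla\cL\beta=\alpha_1$. For the sign $-$, we have $\partial_yR_-=-q\lambda_0$. On the curve, $\partial_zR_-=-1/\{\sigma(1-p\sigma)\}$, which has the value $-q$ and the derivative $-\lambda_0(1-2p)q^2$ at $y=0$. Therefore
\begin{align*}
\nabla\beta&=-q,\\
\cL(\beta\nabla\beta)+\gamma(\nabla\beta)^2&=2q\alpha_1+\lambda_0(1-2p)q^2+\lambda_0q^2=2\zeta,\\
\nabla\cL\beta&=\cL\partial_z\beta+\partial_y\beta+\partial_z\gamma\,\partial_z\beta\\
&=\{q\alpha_1+\lambda_0(1-2p)q^2\}+(\alpha_1-q\lambda_0)+\lambda_0q^2=\alpha_1+\zeta.
\end{align*}
We have $Q_0=1-W$ and $Q_1'=-Q_0$. Put $I_k=\int_0^dQ_0^k$, so that $\kappa=2(I_1-2I_2)$. Integration by parts on $[0,d]$ gives
$$\int uK=I_1,\qquad2\int KQ_0=\frac14,\qquad2\int uKQ_0=I_2,\qquad2\int KQ_1=I_1-2I_2.$$
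Up to the order $\eps^2$, the terms of (\ref{exact}) which contain $\psi_u$ thus contribute
\begin{align*}
&\sum_\pm\Bigl[\frac\eps4\nabla\beta+\eps^2I_2\{\cL(\beta\nabla\beta)+\gamma(\nabla\beta)^2\}+\eps^2(I_1-2I_2)\nabla\cL\beta\Bigr]\\
&\qquad=-\frac{q\eps}4+\eps^2(\kappa\alpha_1+\zeta I_1).
\end{align*}
Further $\partial_z\mu_0=-q/2$ and $\partial_z\mu_1=I_1\{-\alpha_1+(\alpha_1+\zeta)\}=\zeta I_1$. So the last term of (\ref{exact}) contributes
$$\eps(1-p)\left(-\frac q2+\eps\zeta I_1\right)^2=\frac{q\eps}4-\eps^2\zeta I_1+O(\eps^3).$$
Up to the order $\eps^2$, the sum of the two contributions is $\eps^2\kappa\alpha_1$. Since $\alpha_1=[H'/H^2](x_0)$ and $A_{2,1}=0$, we obtain $v_{10}$ and $v_{20}$. \hfill$\Box$

\bigskip\noindent\textbf{Proof of Theorem 2}\medskip

For a large $B$, the conditions of Theorem 1 hold with $r=4$ for all large $n$, and $\omega(\eps)\to0$. The odd moments of $K$ vanish, and $1/n=o(h)$. Hence
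\begin{equation}\label{bias4}
E[\widehat H(x_0)]-H(x_0)=a_2h^2+a_4h^4+\frac1{2n}\left[\frac Hm\right](x_0)+o(h^4)+O\left(\frac hn\right)
\end{equation}
and
$$V[\widehat H(x_0)]=\frac{H(x_0)}{nh}\left\{A_{2,0}+v_{20}\eps^2+\frac{A_{2,0}}{2N}+o\left(h^2+\frac1n\right)\right\}.$$
The square of (\ref{bias4}) is $a_2^2h^4+2a_2a_4h^6+o(h^6)+O(h^2/n+n^{-2})$. Adding the variance, we get (\ref{mse}). The last assertion follows in the same way with $r=2$. \hfill$\Box$

\bigskip\noindent\textbf{Proof of Theorem 3}\medskip

By Lemma 1 it suffices to study $\sqrt{N\eps}(U-E[U])$. Put
$$U^*=\frac\nu\eps\sum_\pm\int_{t\le d\eps}K_\pm(t/\eps)I(w\le1)\widetilde\Pi_\pm(dt,dw).$$
From Step 4 we have $|\psi_u|\le C$ and $V[\mu(Z_0)]\le C\nu$. Since $\beta$ is Lipschitz and $\beta(0,1)=1$, we also have $E|\beta(\xi_t)-1|\le C(\eps+\sqrt\nu)$ for $t\le d\eps$. So (\ref{doob}) and the isometry give
$$N\eps\,E(U-E[U]-U^*)^2\le C(\eps+\sqrt\nu)\to0.$$
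With $\tau=N\eps$, the characteristic function of $\sqrt\tau\,U^*$ is
$$\exp\left[\tau\int\left\{e^{isK(u)/\sqrt\tau}-1-\frac{isK(u)}{\sqrt\tau}\right\}du\right].$$
If $\tau\to\infty$, this tends to $\exp(-s^2A_{2,0}/2)$ by dominated convergence. Otherwise $\tau$ has a finite positive limit along a subsequence. The limit law along it is a shifted compound Poisson law, which has an atom and is not normal. \hfill$\Box$

\bigskip\noindent\textbf{Proof of Theorem 4}\medskip

We omit $x_0$. Since $K(u)\le K(u/2)$, the vector $\Theta=(\widehat H_h,\widehat H_{2h})$ lies in the convex cone $\{(s,t):0\le s\le2t\}$. The function $\Phi(s,t)=s^{4/3}t^{-1/3}$, with $\Phi(0,0)=0$, is Lipschitz on this cone. It is continuously differentiable near $(H,H)$, where its gradient is $(4/3,-1/3)$. By Theorem 2, $\Theta\to(H,H)$ in $L^2$. Hence
$$\widehat H^I=\Phi(E\Theta)+\left(\tfrac43,-\tfrac13\right)\cdot(\Theta-E\Theta)+e_n|\Theta-E\Theta|,$$
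where $e_n$ is uniformly bounded and tends to zero in probability.

Each coordinate of $\sqrt{nh}(\Theta-E\Theta)$ converges in law by Theorem 3, and its second moment converges to that of the limit by Theorem 1. So $nh|\Theta-E\Theta|^2$ is uniformly integrable, and the last term is $o((nh)^{-1/2})$ in $L^2$. The linear term is the centred estimator (\ref{est}) with the kernel $K_*$. By Theorem 1 its variance is $H\{\int K_*^2+o(1)\}/(nh)$.

Finally, (\ref{bias4}) gives
$$\log E[\widehat H_h]=\log H+\frac{a_2}Hh^2+\left(\frac{a_4}H-\frac{a_2^2}{2H^2}\right)h^4+o(h^4)+O(n^{-1}).$$
Using this for $h$ and $2h$, we get
$$\Phi(E\Theta)=H+\left(\frac{2a_2^2}H-4a_4\right)h^4+o(h^4)+O(n^{-1}),$$
and both assertions follow. \hfill$\Box$

\end{document}
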